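# Extended formulations of square-root size for linear constraints with integer coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurokawa, Mitsuboshi, Hamasaki, Hatano, Takimoto and Rahmanian showed that integer linear constraints represented by a decision diagram $(V,E)$ have an extended formulation with $|E|$ inequalities. For $n$ variables and coefficients in $[-L,L]$, the best diagram can have $L^{(1-o(1))n}$ edges as $n,L\to\infty$.

We strengthen their theorem by compressing whole subdiagrams. In particular, every such system has an exact extended formulation with $O((190\sqrt L)^{n+1}\log^{3/2}2L)$ inequalities. This is $L^{(1/2+o(1))n}$, and the exponent $1/2$ is optimal among all extended formulations.

We also obtain a polynomial saving for sparser systems. If there are $m\ge L^{\gamma(n+1)}$ distinct rows and $L$ is large in terms of $\gamma\in(0,1]$, then $3m^{1-\gamma^2/1200}$ inequalities suffice. Diagrams can need $\Omega(m/(n\log 2L))$ edges.

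## 1 Introduction

Optimization problems built from data often have far more constraints than variables. Consider

$$
\min_{x\in X\subset\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}
$$

where $(A,b)$ has $m$ distinct rows with integer entries in $[-L,L]$, for an integer $L\ge1$. The set $X$ and the objective $f$ are arbitrary. An *extended formulation* of $Ax\ge b$ is a linear system in $x$ and additional real variables $s$ whose projection to $x$ is $\{x: Ax\ge b\}$. It turns (1) into the equivalent problem

$$
\min_{x\in X,\ s\in\mathbb R^{n'}} f(x)\quad\text{s.t.}\quad A'\begin{bmatrix}x\\ s\end{bmatrix}\ge b'. \tag{2}
$$

Its *size* is the number of inequalities.

Kurokawa et al. [16, Theorem 1 and Section 5] represent the rows of $(A,b)$ by the paths of a non-deterministic zero-suppressed decision diagram (NZDD), and derive a formulation with one inequality per edge. The saving comes from fragments that many rows share exactly. For some matrices no diagram saves much.

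We use a second source of savings: a bounded set of integer rows has few distinct short sums. Our main result, Theorem 1, allows any two-terminal subdiagram to be replaced by a system that exploits this fact. Replacing nothing gives the theorem of [16]. Replacing the whole diagram gives the bounds in Table 1.

**Table 1.** Worst-case sizes. In the middle column $n,L\to\infty$, at arbitrary relative rates. In the last column $L^{\gamma(n+1)}\le m\le(2L)^{n-2}/n$ and $L\ge L_0(\gamma)$.

| | All systems | Systems with $m$ rows |
|---|---|---|
| Formulation of [16], best diagram | $L^{(1-o(1))n}$ | $\Omega(m/(n\log 2L))$ |
| This paper | $L^{(1/2+o(1))n}$ | at most $3m^{1-\gamma^2/1200}$ |
| Lower bound for all formulations | $L^{(1/2-o(1))n}$ | |

The coefficient range need not grow with $n$. For every fixed $L>9025$, the worst-case gain over the best diagram is exponential in $n$.

The improvement concerns the number of inequalities. The new matrix $A'$ can be dense and has rational entries. Our constants are also too large to give a gain for binary coefficients, where Theorem 1 only retains the bound of [16].

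## 2 Related work

Decision diagrams in optimization usually represent feasible solutions [6]. Fujita, Hatano and Takimoto [13] introduced NZDDs to represent training data, and Kurokawa et al. [16] used them for constraints. Our proof of Theorem 1 joins subdiagrams by the node potentials of [16].

Yannakakis [21] characterized extended formulations by nonnegative factorizations; see also [9]. By this characterization, our question is essentially about the extension complexity of lattice polytopes in a box.

For $0/1$-polytopes in $\mathbb R^d$, Rothvoß [18] proved a worst-case lower bound of $2^{(1/2-o(1))d}$. Averkov, Kaibel and Weltge [4] generalized the counting argument and proved an upper bound of $O(2^d/d)$. Hrubeš and Talebanfard [14] asked whether the square-root bound or the trivial bound is closer to the truth. We show that the square-root exponent is correct when the cube is replaced by a large integer box.

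For such boxes we know of no earlier upper bound $L^{(1-\varepsilon)d}$ with an absolute $\varepsilon>0$. Andrews' vertex bound [3] gives $O_d(L^{d(d-1)/(d+1)})$. Dong and Rothvoss [8] obtain subexponential bounds under the different hypothesis that the slack matrix has bounded integer entries.

The closest techniques come from low dimensions. Polygons with $m$ vertices can require size $\Omega(\sqrt m)$ [10], and Shitov [20] proved an upper bound of $O(m^{2/3})$. Kwan, Sauermann and Zhao [17] obtained square-root size for random polytopes in fixed dimension and for cyclic polygons. From [17, 20] we take the idea of matching each vertex far from a facet with a nearby vertex and subtracting the latter's slack. Lemma 7 is a version of this idea. Our argument applies to arbitrary integer sets and loses only $2^{O(d)}$ in dimension $d$.

Our nets are related to Macbeath regions and economic cap coverings [5], and to their interpretation in Hilbert geometry [1]. We also use modular and two-level hashing as in [11]. Section 6 contains a container argument in the style of Kleitman and Winston [15]; containers for halfspaces were studied in [7].

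## 3 Preliminaries

Logarithms have base 2. Let $I\subset\mathbb Z^{n+1}$ be the set of rows of $(A,b)$, and write $x'=(x,-1)$. The constraints of (1) say that $c^\top x'\ge0$ for all $c\in I$.

**Definition 1 (diagram).** A *diagram* $G=(V,E,\Phi)$ is a directed acyclic multigraph with one root, one leaf and labels $\Phi:E\to\mathbb Z^{n+1}$, in which every edge lies on a root–leaf path. It *represents* $I$ if $I$ is the set of label sums of its root–leaf paths.

An NZDD for $(A,b)$ gives such a diagram under either integer encoding of [16]: replace each edge label by the coefficient vector it encodes. With the standard binary encoding, or with (column, value) pairs, these vectors lie in $[-4L,4L]^{n+1}$.

**Definition 2 (block).** A nonempty set $E_i\subseteq E$ is a *block* with terminals $u_i,v_i$ if:

1. every edge of $E_i$ lies on a $u_i$–$v_i$ path within $E_i$;
2. among the endpoints of these edges, only $u_i$ and $v_i$ may be incident with edges outside $E_i$.

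We write $I_i$ for the set of label sums of the $u_i$–$v_i$ paths within $E_i$.

A single edge is a block, and so is $E$.

**Definition 3 (generating set).** Let $I\subset\mathbb R^d$ be finite. An affine function is *valid* if it is nonnegative on $I$. A *generating set* is a set of nonnegative functions on $I$ whose conic hull contains the restriction of every valid function. Its minimum size is denoted by $\operatorname{gen}(I)$.

Indicators of points give $\operatorname{gen}(I)\le|I|$. Extending functions by zero shows that $\operatorname{gen}$ is subadditive under disjoint unions. The next lemma is the easy direction of Yannakakis' theorem.

**Lemma 1.** If $\operatorname{gen}(I)=R$, there are matrices $U,W$ with $R$ rows such that an affine function with coefficient vector $h$ is valid if and only if $Uh+Wz\ge0$ for some $z\in\mathbb R^R$.

*Proof.* Let the columns of $F$ be the generators. Then $h$ is valid exactly when $h|_I=F\mu$ for some $\mu\ge0$. Every affine function is a difference of two valid ones, so there is a linear map $U$ with $FUh=h|_I$ for all $h$. Let the columns of $W$ span $\ker F$. ∎

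We use two standard facts.

* **Volume bound.** In a normed space of dimension at most $d$, a subset of a ball of radius $\rho$ with pairwise distances greater than $\varepsilon$ has at most $(1+2\rho/\varepsilon)^d$ points.
* **Halfspace count.** An $m$-point set in $\mathbb R^d$ has at most $(m+1)^{d+1}$ subsets of the form $\{h\le q\}$ or $\{h<q\}$ with $h$ affine. This is Sauer's lemma [19] for VC dimension $d+1$.

## 4 Formulations for linear constraints with integer coefficients

**Theorem 1.** There are an absolute constant $C_0$ and, for each $\gamma\in(0,1]$, a constant $L_0(\gamma)$ with the following property. Let $G$ represent the rows of (1), and let $E_1,\dots,E_t$ be a partition of $E$ into blocks. Put $m_i=|I_i|$, and let $d_i$ be the affine dimension of $I_i$. Let $R_i$ be the minimum of

* **(a)** $|E_i|$;
* **(b)** $C_0(190\sqrt L)^{d_i}\log^{3/2}2L$;
* **(c)** $3m_i^{1-\gamma^2/1200}$, provided that $L\ge L_0(\gamma)$ and $m_i\ge L^{\gamma d_i}$.

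Then $Ax\ge b$ has an extended formulation with at most $\sum_iR_i$ inequalities and at most $|V|+\sum_iR_i$ additional variables.

In particular, every system (1) has a formulation of size at most $C_0(190\sqrt L)^{n+1}\log^{3/2}2L$.

A block interacts with the rest of the diagram only through the potentials of its terminals. Its constraints say that one affine function is valid on $I_i$, so it costs at most $\operatorname{gen}(I_i)$ inequalities. The work lies in the following two bounds, proved in Sections 5 and 6.

**Theorem 2.** Let $I\subset\mathbb Z^d$ have $m\ge1$ points, and let $M$ be the number of integer points in the dilate $18\operatorname{conv}I$. Then

$$
\operatorname{gen}(I)=O\big(31^d\sqrt M\,\log^{3/2}2m\big),
$$

with an absolute implied constant.

**Theorem 3.** For every $\gamma\in(0,1]$ there is $L_0(\gamma)$ such that, if $L\ge L_0(\gamma)$ and $I\subseteq[-L,L]^d\cap\mathbb Z^d$ has $m\ge L^{\gamma d}$ points, then $\operatorname{gen}(I)\le3m^{1-\gamma^2/1200}$.

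*Proof of Theorem 1.* Replace each block by an arc $(u_i,v_i)$ of length $\min_{c\in I_i}c^\top x'$. By Definition 2, $Ax\ge b$ holds exactly when every root–leaf path of the resulting graph has nonnegative length. As in [16], this is equivalent to the existence of potentials with $s_{\rm root}=s_{\rm leaf}=0$ and

$$
s_{u_i}+c^\top x'-s_{v_i}\ge0\qquad(1\le i\le t,\ c\in I_i). \tag{3}
$$

For one direction, sum (3) along a path. For the other, let $s_v$ be the shortest-path distance from the root for each $v\ne\mathrm{leaf}$.

For fixed $i$, condition (3) asserts the validity on $I_i$ of an affine function whose coefficients depend affinely on $(x,s)$. Lemma 1 expresses it with $\operatorname{gen}(I_i)$ inequalities and as many new variables. Splitting a block into single edges beforehand gives (a).

Fix a path from the root to $u_i$ and a path from $v_i$ to the leaf. They show that a translate of $I_i$ lies in $I$. Projecting this translate onto $d_i$ suitable coordinates gives an affinely isomorphic subset of $[-L,L]^{d_i}\cap\mathbb Z^{d_i}$. The case $d_i=0$ is trivial. Otherwise Theorem 3 gives (c). Theorem 2 gives (b), because $M\le(37L)^{d_i}$, $\log2m_i=O(d_i\log2L)$ and $31\sqrt{37}<190$.

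For the last assertion, take the diagram with one edge per row as a single block. ∎

## 5 Generating sets of square-root size

Given a valid $h$, we choose a level $q$ and call the points with $h<q$ *near*. An integer point $y$ on which $h$ is small, called an *anchor*, gives a partition of $I$ on whose parts $h+q$ varies by at most a constant factor. This handles the points that are not near. We then obtain the exact values at the near points by hashing them into distinct buckets.

Up to factors $2^{O(d)}$ and logarithms, the partitions cost $M/s$ generators and the buckets cost $s$, where $s$ is a parameter.

### 5.1 Nets in the cone order

Put $D=d+1$ and identify $c\in I$ with $(c,1)\in\mathbb Z^D$. Affine functions then become linear. Let $K$ be the cone generated by $I$, which is closed and pointed. Write $u\preceq v$ if $v-u\in K$. Every valid function is monotone in this order.

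For nonempty $N\subseteq I$ and an integer $k\ge1$, put

$$
N^{(k)}=(k\operatorname{conv}N)\cap\mathbb Z^D.
$$

Thus $I^{(k)}$ consists of the integer points of $K$ with last coordinate $k$, and $M=|I^{(18)}|$. Translating by a point of $N$ shows that $|N^{(k)}|$ is nondecreasing in $k$.

Call $u,v\in K$ *close* if $u\preceq2v$ and $v\preceq2u$. A *net* of a finite subset of $K$ is a maximal subset in which no two distinct points are close. Every point of the finite set is close to a point of its net.

**Lemma 2.** Let $B$ be a net, $z\in K$ and $\alpha>1$. At most $\alpha^D$ points $\beta\in B$ satisfy $\beta\preceq z\preceq\alpha\beta$.

*Proof.* The set $\{v:-z\preceq v\preceq z\}$ is compact, convex and symmetric, so it is the unit ball of a norm on its span. The points in question satisfy $z/\alpha\preceq\beta\preceq z$. They therefore lie in the ball with center $\frac12(1+1/\alpha)z$ and radius $\frac12(1-1/\alpha)$.

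If two of them have distance at most $1/\alpha$, then $\beta\preceq\beta'+z/\alpha\preceq2\beta'$ and likewise $\beta'\preceq2\beta$, so they coincide. The volume bound gives $(1+(\alpha-1))^D=\alpha^D$. ∎

The next lemma is a discrete inequality of Rogers–Shephard type. Such an inequality fails if the body is not enlarged [12]. Versions that enlarge it by a cube appear in [2].

**Lemma 3.** Every nonempty $N\subseteq I$ satisfies $|N-N|\le5^D|N^{(6)}|$.

*Proof.* Work in the cone generated by $N$, and take a net $B$ of $N+N$. For each $v\in N-N$, choose a representation $v=c-c'$ and a point $\beta\in B$ close to $c+c'$. Then $\pm v\preceq c+c'\preceq2\beta$.

The integer point $z=3\beta+v$ therefore satisfies $\beta\preceq z\preceq5\beta$. Its last coordinate is 6, so $z\in N^{(6)}$. By Lemma 2, each $z$ arises from at most $5^D$ points $\beta$, and $(z,\beta)$ determines $v$. ∎

For every $j$, fix a net of $I^{(j)}$, and assign to each $u\in I^{(j)}$ a close net point $[u]$. For $y\in I^{(k)}$ and $r\ge1$, let

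$$
B_r(y)=\{[y+kc_1+\dots+kc_r]:c_1,\dots,c_r\in I\}.
$$

Theorem 2 needs only $r=1$.

**Lemma 4.** $\displaystyle\sum_{y\in I^{(k)}}|B_r(y)|\le3^D|I^{((r+2)k)}|$.

*Proof.* If $\beta\in B_r(y)$, then $0\preceq y\preceq2\beta$. Hence $z=\beta+y\in I^{((r+2)k)}$ satisfies $\beta\preceq z\preceq3\beta$. By Lemma 2, each $z$ arises from at most $3^D$ pairs $(y,\beta)$. ∎

From now on let

$$
\ell=\lceil(D+1)\log(m+1)\rceil+3,\qquad\text{so that}\qquad(m+1)^{D+1}\le2^\ell/8.
$$

**Lemma 5.** Let $\mathcal F$ be a family of at most $2^\ell/8$ subsets of $I^{(k)}$, each of size at least $a>0$. There is a set $Y\subseteq I^{(k)}$ that meets every member of $\mathcal F$ and satisfies

$$
\sum_{y\in Y}\big(|B_1(y)|+|B_r(y)|\big)\le8\cdot3^D\ell\,|I^{((r+2)k)}|/a.
$$

*Proof.* Include each point independently with probability $\min\{1,\ell/a\}$. A given member of $\mathcal F$ is missed with probability at most $e^{-\ell}$, so some member is missed with probability at most $1/8$. By Lemma 4 and Markov's inequality, the displayed bound fails with probability at most $1/4$. ∎

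### 5.2 From anchors to generators

For $y\in I^{(k)}$, let $\mathcal P_y$ be the partition of $I$ according to the value of $[y+kc]$. It has $|B_1(y)|$ parts. Two points $c,c'$ in the same part satisfy

$$
y+kc'\preceq4(y+kc). \tag{4}
$$

**Lemma 6.** For every $y\in I^{(k)}$ there is a set $\Lambda_y$ of at most $63^d|B_1(y)|$ nonnegative functions on $I$ with the following property. If $h$ is valid and $h(y)\le kq$, then on $I$

$$
h=q/2-\varphi^-+\varphi^+,\qquad\varphi^-,\varphi^+\in\operatorname{cone}\Lambda_y,
$$

where $\varphi^-\le q/2$ everywhere, and $\varphi^-(c)=0$ whenever $h(c)\ge q$.

*Proof.* Fix $Q\in\mathcal P_y$. On the span of $Q-Q$, which has dimension at most $d$, use the norm with unit ball $\operatorname{conv}(Q-Q)$. Let $W_Q$ be a maximal subset of $Q+\frac1{30}(Q-Q)$ with pairwise distances greater than $1/30$. It lies within distance $31/30$ of any point of $Q$, so $|W_Q|\le63^d$.

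Every $c\in Q$ is a convex combination of points $w\in W_Q$ with $\|w-c\|\le1/15$. To see this, let $\xi$ be a linear functional and choose $v\in Q-Q$ maximizing it. Some $w\in W_Q$ is within $1/30$ of $c+v/30$. This point satisfies $\|w-c\|\le1/15$ and $\xi(w)\ge\xi(c)$. Hence no hyperplane strictly separates $c$ from these points.

Fix such a combination $c=\sum_w\lambda_{Q,w}(c)\,w$ for every $c\in Q$, and set $\lambda_{Q,w}=0$ outside $Q$. Let $\Lambda_y$ consist of all the functions $\lambda_{Q,w}$. They do not depend on $h$ or $q$. Given $h$ and $q$, define

$$
\varphi^\pm=\sum_{Q,w}\max\{0,\pm(h(w)-q/2)\}\,\lambda_{Q,w}.
$$

The required identity follows from the linearity of $h$.

By (4), $\max_Qh\le4\min_Qh+3q$. So for every $c\in Q$, the oscillation of $h$ on $Q$ is at most $3(h(c)+q)$. Every $w$ with $\lambda_{Q,w}(c)>0$ therefore satisfies

$$
|h(w)-h(c)|\le(h(c)+q)/5.
$$

Since $q\ge h(y)/k\ge0$, we obtain the following.

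* If $h(c)\ge q$, all these $w$ have $h(w)\ge3q/5$, so $\varphi^-(c)=0$.
* If $h(c)\ge q/4$, all of them have $h(w)\ge0$, so $\varphi^-(c)\le q/2$.
* If $h(c)<q/4$, all of them have $h(w)\le q/2$. Then $\varphi^+(c)=0$, and $\varphi^-(c)=q/2-h(c)\le q/2$. ∎

It remains to remove the minus sign. We use further partitions of $I$, whose parts we call *buckets*. Such a partition *separates* $N$ if each bucket contains at most one point of $N$.

**Lemma 7.** Let $\Lambda$ be a set of nonnegative functions on $I$. Let $\mathcal J$ be a nonempty set of partitions of $I$, with $\sigma$ distinct buckets in total. Suppose that every valid $h$ with $\min_Ih=0$ can be written as $t-\varphi^-+\varphi^+$, where

* $t$ is a constant, $\varphi^\pm\in\operatorname{cone}\Lambda$ and $\varphi^-\le t$;
* some $J\in\mathcal J$ separates the support of $\varphi^-$.

Then $\operatorname{gen}(I)\le\sigma+(|\mathcal J|+1)|\Lambda|$.

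*Proof.* Let $(\Psi_J\varphi)(c)$ be the sum of $\varphi$ over the bucket of $J$ containing $c$. As generators take the bucket indicators, the functions $\lambda\in\Lambda$, and the functions $\Psi_J\lambda-\lambda$ for $J\in\mathcal J$ and $\lambda\in\Lambda$. All of them are nonnegative. Now

$$
h=(t-\Psi_J\varphi^-)+(\Psi_J\varphi^--\varphi^-)+\varphi^+.
$$

The first term is constant on each bucket. It is nonnegative because $0\le\varphi^-\le t$ and $J$ separates the support of $\varphi^-$. The second term is a nonnegative combination of the functions $\Psi_J\lambda-\lambda$, by linearity. So $h$ is generated.

Nonnegative constants are generated by the bucket indicators, which covers valid functions with positive minimum. ∎

*Proof of Theorem 2.* Let $s=\lceil\sqrt{945^D\ell M}\rceil$. If $m\le s$, point indicators suffice. Assume $m>s$, so that $|I-I|>s$.

For a valid $h$, let $q$ be its smallest value on $I$ for which $N^+=\{c\in I:h(c)\le q\}$ satisfies $|N^+-N^+|>s$. The near set $N=\{c\in I:h(c)<q\}$ then satisfies $|N-N|\le s$.

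*Anchors.* By Lemma 3, $(N^+)^{(6)}$ has more than $s/5^D$ points, and each of them satisfies $h(y)\le6q$. As $h$ varies, there are at most $(m+1)^D$ such sets. Lemma 5, with $k=6$ and $r=1$, gives a set $Y$ that meets all of them and satisfies

$$
\sum_{y\in Y}|B_1(y)|\le4\cdot15^D\ell M/s.
$$

Put $\Lambda=\bigcup_{y\in Y}\Lambda_y$. Since $15\cdot63=945$, we have $|\Lambda|\le4\cdot945^D\ell M/s\le4s$. By Lemma 6, every valid $h$ has a decomposition as in Lemma 7, with $\varphi^-$ supported in $N$.

*Buckets.* Take a prime $p\ge6s$ that exceeds the absolute value of every coordinate in $I-I$. For a uniformly random $\xi\in\{0,\dots,p-1\}^D$, partition $I$ into at most $6s$ buckets according to

$$
c\mapsto\left\lfloor\frac{6s}{p}\,(\xi^\top c\bmod p)\right\rfloor.
$$

If two points with difference $v\ne0$ share a bucket, then $\xi^\top v$ is congruent modulo $p$ to an integer of absolute value less than $p/(6s)$. The latter event depends only on $v$. Since $\xi^\top v$ is uniform modulo $p$, it has probability at most $1/(3s)+1/p\le1/(2s)$.

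A union bound over $N-N$ shows that the partition separates $N$ with probability at least $1/2$. Let $\mathcal J$ consist of $\ell$ independent such partitions. There are at most $(m+1)^D$ near sets. So with probability at least $7/8$, each of them is separated by some member of $\mathcal J$.

Lemma 7 now gives $\operatorname{gen}(I)\le6s\ell+4s(\ell+1)\le14s\ell$. The theorem follows because $\sqrt{945}<31$ and $\ell=O(D\log2m)$. ∎

## 6 Extension to sparse sets of rows

For sparse $I$, the difference set of the near points can be larger than $I$, and modular hashing saves nothing. Instead, we place every near set inside one of a few small *containers* and hash the containers.

*Proof of Theorem 3.* Assume $d\ge1$. Set

$$
r=\lceil12/\gamma\rceil+1,\qquad\theta=m^{1/(6r^2)},\qquad\tau=17(r+1),\qquad\Gamma=(r+2)\tau.
$$

We have $\theta\ge L^{\gamma d/(6r^2)}$ and $\ell=O(d^2\log2L)$. So we can choose $L_0(\gamma)$, independently of $d$, such that

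$$
L\ge3\Gamma^{r^2}\qquad\text{and}\qquad\theta>8\cdot63^D\ell^3. \tag{5}
$$

We show that every $Z_0\subseteq I$ with $|Z_0|>m/\theta$ contains a nonempty $Z$ with $\operatorname{gen}(Z)\le2|Z|/\theta$. Removing such sets repeatedly and using subadditivity gives $\operatorname{gen}(I)\le3m/\theta$. This suffices, since $r\le14/\gamma$ and hence $6r^2\le1200/\gamma^2$.

*Step 1: choosing $Z$.* We find $Z\subseteq Z_0$ with $|Z|\ge\sqrt m/\theta$ and an integer $j\ge1$ such that

$$
|N^{(j)}|\ge|Z^{(\Gamma j)}|/\theta^{r-1}\quad\text{for all }N\subseteq Z\text{ with }|N|>|Z|/\theta^3. \tag{6}
$$

For $i=0,\dots,r^2-1$, try $Z=Z_i$ and $j=\Gamma^{r^2-i-1}$. If (6) fails, let $Z_{i+1}$ be a violating subset. If all $r^2$ attempts failed, we would have

$$
1\le|Z_{r^2}^{(1)}|<(3\Gamma^{r^2}L)^d\,\theta^{-(r-1)r^2}\le L^{2d}m^{-2/\gamma}\le1,
$$

which is impossible. A successful attempt has $|Z|\ge|Z_0|\theta^{-3r^2}\ge\sqrt m/\theta$.

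We now apply the definitions and lemmas of Section 5 to $Z$ in place of $I$, keeping the value of $\ell$.

*Step 2: anchors.* Put $k=\tau j$. Let $h$ be valid on $Z$, with $h(c_0)=0$ for some $c_0\in Z$. Let $q^*$ be the smallest value for which $N^+=\{c\in Z:h(c)\le q^*\}$ has more than $|Z|/\theta^3$ points. Put $q=q^*/\tau$ and $N=\{c\in Z:h(c)<q\}$.

Every point $y$ of

$$
(\tau-1)jc_0+(N^+)^{(j)}\subseteq Z^{(k)}
$$

satisfies $h(y)\le jq^*=kq$. There are at most $m(m+1)^D$ such sets, and (6) bounds their sizes from below. Since $(r+2)k=\Gamma j$, Lemma 5 gives a set $Y$ that meets all of them, with

$$
\sum_{y\in Y}\big(|B_1(y)|+|B_r(y)|\big)\le8\cdot3^D\ell\,\theta^{r-1}<\theta^r. \tag{7}
$$

Thus $\Lambda=\bigcup_{y\in Y}\Lambda_y$ has at most $63^d\theta^r$ elements. Lemma 6 decomposes $h$ over $\Lambda$, with $\varphi^-$ supported in $N$.

*Step 3: containers.* Fix $y\in Y$. For $\beta\in B_r(y)$, put $U_\beta=\{c\in Z:kc\preceq8\beta\}$. Call $\beta$ *small* if $|U_\beta|\le|Z|/\theta^3$. For $\mathcal A\subseteq\mathcal P_y$, let $\nu(\mathcal A)$ be the number of small $\beta$ for which $U_\beta$ contains every part in $\mathcal A$.

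If $|\mathcal A|<r$ and $\nu(\mathcal A)>0$, define the container $\Omega(y,\mathcal A)$ as the union of the parts $Q$ with $\nu(\mathcal A\cup\{Q\})\ge\nu(\mathcal A)/\theta$. Double counting gives

$$
\sum_{Q\in\mathcal P_y}|Q|\,\nu(\mathcal A\cup\{Q\})\le\nu(\mathcal A)\,|Z|/\theta^3,
$$

so every container has at most $|Z|/\theta^2$ points. We also count the empty set as a container. By (7), the number of containers is at most

$$
1+\sum_{y\in Y}(|B_1(y)|+1)^{r-1}\le1+\theta^{r(r-1)}.
$$

We claim that every near set $N$ lies in a container. Assume $N\ne\emptyset$, so that $q>0$. Take $y\in Y$ with $h(y)\le kq$, and call a part of $\mathcal P_y$ near if it meets $N$.

Let $\mathcal A$ be any set of at most $r$ near parts. Choose $c_1,\dots,c_r\in N$, with repetitions allowed, so that each part in $\mathcal A$ contains one of them. Put $u=y+k\sum_ic_i$ and $\beta=[u]$. If $c$ lies in the same part as $c_i$, then (4) gives

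$$
kc\preceq4(y+kc_i)\preceq4u\preceq8\beta.
$$

So $U_\beta$ contains every part in $\mathcal A$. Moreover, $\beta\preceq2u$, so every $c\in U_\beta$ satisfies

$$
h(c)\le16h(u)/k\le16(r+1)q<q^*.
$$

By the minimality of $q^*$, the point $\beta$ is small. Hence $\nu(\mathcal A)\ge1$.

Now start with $\mathcal A=\emptyset$, for which $1\le\nu(\mathcal A)<\theta^r$. While some near part lies outside $\Omega(y,\mathcal A)$, add it to $\mathcal A$. Each addition divides $\nu$ by more than $\theta$. After $r$ additions we would have $\nu<1$, a contradiction. So the process stops with $|\mathcal A|<r$ and $N\subseteq\Omega(y,\mathcal A)$.

*Step 4: buckets.* Put $s=\lceil|Z|/\theta^2\rceil\le2|Z|/\theta^2$. Choose independent uniformly random maps $\chi:Z\to\{1,\dots,s\}$ and $\psi_1,\dots,\psi_\ell:Z\to\{1,\dots,\ell^2\}$.

Fix a container and a fiber of $\chi$. Their intersection has more than $\ell$ points with probability at most $\binom s\ell s^{-\ell}\le1/\ell!\le2^{-\ell}$. If it has at most $\ell$ points, each $\psi_i$ is injective on it with probability at least $1/2$.

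There are at most $m^2$ pairs of a container and a fiber, and $2m^22^{-\ell}<1$. We can therefore fix the maps so that some $\psi_i$ is injective on each intersection.

For each container, split every fiber of $\chi$ by such a map. This gives a partition of $Z$ that separates the container. Together these partitions use at most $s\ell^3\le|Z|/\theta$ distinct buckets. Lemma 7 and (5) give

$$
\operatorname{gen}(Z)\le\frac{|Z|}\theta+\big(2+\theta^{r(r-1)}\big)63^d\theta^r\le\frac{|Z|}\theta+\theta m^{1/6}\le\frac{2|Z|}\theta.
$$

The last inequality uses $|Z|\ge\sqrt m/\theta$ and $\theta^3\le m^{1/3}$. ∎

## 7 Lower bounds

The following counting bounds complete Table 1.

**Theorem 4.** Let $n\ge2$ and $L\ge1$.

* **(i)** For some system (1), every extended formulation has size
$$\Omega\!\left(\frac{(2L)^{n/2-1}}{n^{5/2}\sqrt{\log2L}}\right).$$
* **(ii)** For every integer $m$ with $1\le m\le(2L)^{n-2}/n$, there is a family of at least $2^m$ systems (1) with $m$ rows such that all but a $2^{-m/2}$ fraction have the following property. Every diagram with labels in $[-4L,4L]^{n+1}$ that represents a system with the same feasible region has $\Omega(m/(n\log2L))$ edges.

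Part (ii) allows any variable order and the removal or addition of redundant rows.

For part (i) we use Theorem 1 of Averkov, Kaibel and Weltge [4]. Let $\mathcal P$ be a finite family of at least two polytopes of positive dimension in $\mathbb R^n$. Suppose that they lie in the Euclidean ball of radius $\rho$ about the origin and have pairwise Hausdorff distance at least $\Delta$. Then some member has extension complexity at least

$$
\sqrt{\frac{\log|\mathcal P|}{8n\,(1+\log(2\rho/\Delta)+\log\log|\mathcal P|)}}. \tag{8}
$$

*Proof of Theorem 4.* The nonzero integer points of $[-L,L]^n$ have at most $nL^2$ different squared norms. So some set $S$ of at least $4(2L)^{n-2}/n$ of them has a common squared norm $\kappa$, with $1\le\kappa\le nL^2$. For $T\subseteq S$, let

$$
F_T=\{x:a^\top x\ge-1\text{ for all }a\in T\}.
$$

For $a\in S$, put $x_a=-a/(\kappa-\frac12)$, which has norm at most 2. Distinct $a,a'\in S$ satisfy $a^\top a'\le\kappa-1$. Hence $x_a$ satisfies the constraints of all $a'\ne a$, and violates that of $a$ by $1/(2\kappa-1)$. In particular, the regions $F_T$ are distinct.

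(i) The $2^{|S|}$ polytopes $F_T\cap[-2,2]^n$ are full-dimensional. The points $x_a$ show that (8) applies with $\rho=2\sqrt n$ and $\Delta=\frac12(nL^2)^{-3/2}$.

If every $F_T$ has a formulation of size at most $R$, then $R\ge1$, and these polytopes have formulations of size at most $R+2n\le3nR$. Since $\log|S|=O(n\log2L)$, bound (8) gives $3nR=\Omega(\sqrt{|S|/(n^2\log2L)})$, as required.

(ii) Take all $T$ with $|T|=m$. Since $m\le|S|/2$, there are at least $2^m$ of them.

A diagram with at most $e\le m$ edges has at most $e+1$ nodes. Listing endpoints and labels shows that there are at most

$$
\big(1+(e+1)^2(8L+1)^{n+1}\big)^e=2^{O(en\log2L)}
$$

such diagrams. Each determines one feasible region. If $e$ is at most a sufficiently small constant times $m/(n\log2L)$, they account for at most $2^{m/2}$ of the regions. ∎

For $L\le2^n$, Theorems 1 and 4(i) show that the worst-case size is $L^{n/2}$ up to a factor $2^{O(n)}$.

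## 8 Construction of the formulations

The square-root bound does not require finding a good diagram.

**Proposition 1.** Given $(A,b)$, a randomized algorithm running in time $(2L)^{O(n)}$ outputs a rational linear system whose projection is always contained in $\{x:Ax\ge b\}$. With probability at least $1/2$, it is an exact extended formulation of size at most $C_0(190\sqrt L)^{n+1}\log^{3/2}2L$.

*Proof.* Follow the proof of Theorem 2 with $d=n+1$. The sets $I^{(k)}$ for $k\le18$ can be enumerated by testing the points of a box with linear programming. The cone order, the norms in Lemma 6 and the coefficients $\lambda_{Q,w}(c)$ are also computed by linear programming. Nets are built greedily, and the matrices of Lemma 1 come from Gaussian elimination. All these objects have encoding length $(2L)^{O(n)}$.

The set $Y$ and the partitions $\mathcal J$ are sampled without enumerating valid functions. The three failure probabilities in Lemma 5 and Theorem 2 sum to at most $1/8+1/4+1/8=1/2$. Whatever the outcome, the generators are nonnegative, so every function in their conic hull is valid. If they do not span the affine functions on $I$, the algorithm returns the original system. ∎

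Whenever the size bound is smaller than $m$, this running time is polynomial in $m$.

## 9 Conclusion

The formulation of Kurokawa et al. spends one inequality per edge. We showed that a block of dimension $d$ can instead be expressed with about $(190\sqrt L)^d$ inequalities. As $n,L\to\infty$, this lowers the worst-case size from $L^{(1-o(1))n}$ to the optimal $L^{(1/2+o(1))n}$. For large $L$, a polynomial saving in the number of rows remains whenever $m\ge L^{\gamma(n+1)}$.

We do not determine the optimal exponent for binary coefficients. We also leave open whether the saving in Theorem 3 can be stated in terms of $|E|$ when a diagram has far fewer edges than paths.
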